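# Covert Communication with Imperfect Randomness: A Threshold at ½ log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloch's optimal covert communication scheme hides a transmission behind the randomness of the message and of a secret key, both assumed uniform. We determine how far this assumption can be relaxed for binary-input discrete memoryless channels under the usual absolute continuity conditions. The encoder has no other randomness. The warden knows the distribution of the message–key pair, while the legitimate users know only that its min-entropy is within $t$ nats of the maximum. When the relative entropy budget is positive and smaller than the divergence caused by one non-innocent symbol, we find the optimal message size over $n$ channel uses to first order, for every $t\le\log n-\omega(1)$. Its order is $\min(\sqrt n,ne^{-t})$, and nothing is lost if and only if $t\le\frac12\log n-\omega(1)$. For larger budgets, the cost of imperfect randomness in the square root regime is a staircase with steps of width $\frac12\log n$. Sources of any fixed min-entropy rate in $(0,1)$ support only $\Theta(\log n)$ covert bits. We also determine how long a uniform seed must be to restore the square root law, and we show that Santha–Vazirani keys achieve the full throughput, with secrecy, without any seed. The main tool is a localization lemma: after channel noise, a polynomially bounded bias of a sparse process is visible only in a bounded set of positions.

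## I. Introduction

A transmitter that wishes to escape detection must randomize its signal, since a warden who can predict the signal can test for it. In practice, keys come from imperfect generators, side channels reveal something about them, and messages are not uniformly distributed. It is therefore natural to ask how good the randomness of a covert transmitter has to be.

With perfect randomness, the limits are well understood. Bash, Goeckel, and Towsley [1] established that on the order of $\sqrt n$ bits can be sent covertly over $n$ channel uses. Che, Bakshi, and Jaggi [2] removed the key for binary symmetric channels with a noisier warden. Bloch [3] and Wang, Wornell, and Zheng [4] found the optimal constant for discrete memoryless channels (DMCs). Bloch also found the optimal key size, by using the message and the key together as the input of a channel resolvability code. Later work gave second-order terms [5], [6] and the tradeoff between message and key sizes [7]. These results assume ideal keys and, where the message supplies randomness, uniform messages.

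Resolvability with non-uniform randomness is studied in [8], [9], through bounds averaged over a codebook drawn independently of the source. Closer to our setting, the expurgation argument of Tahmasbi and Bloch [5] shows that all sufficiently large subsets of a random covert codebook remain covert. In cryptography, one asks that a single scheme work for every source in a class. This is impossible for encryption over a noiseless channel, even for the mild sources of Santha and Vazirani [10]–[12].

We impose this worst-case requirement on the binary-input model of [3]. The encoder is deterministic, and it must be covert for every message–key distribution whose min-entropy is within $t$ nats of the maximum. Let $\delta$ be the relative entropy budget, and let $D_Q$ be the divergence that one non-innocent symbol causes at the warden. We obtain the following results.

- We prove matching achievability and converse bounds (Theorems 1 and 2). For $0<\delta<D_Q$ and $ne^{-t}\to\infty$, they give the optimal message size with its exact constant. The message and key sizes of [3] survive if and only if $e^t=o(\sqrt n)$ (Corollary 2).
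- For larger budgets, each further $\frac12\log n$ nats of $t$ consumes exactly $D_Q$ of the budget in the square root regime, away from the transition points. Sources of fixed min-entropy rate in $(0,1)$ reduce the square root law to a logarithmic law, whose constant we determine when $\delta/D_Q$ is not an integer (Corollary 3).
- For $t=O(\sqrt n)$, we find the exact tradeoff between the message size and the length of an additional uniform seed (Theorem 3).
- Santha–Vazirani keys of any fixed bias achieve the full throughput and keep the message secret. We find the optimal length of such keys (Theorem 4).
- For a vanishing budget, we characterize the achievable message sizes (Corollary 1) and extend this characterization to finite input alphabets (Theorem 5).

The converse comes from a simple attack, in which the source selects the codewords that have non-innocent symbols in a few given positions. The main task is to construct codes against which no attack does better. Sharp data processing bounds cannot show this, because they charge a cost linear in $t$, while the true cost is zero up to the threshold. We use instead a localization lemma for biased sparse processes, and a resolvability lemma that allows the source to be chosen after the codebook.

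Section II sets the notation. Section III introduces the model and the main lemmas. Section IV proves achievability, and Section V proves the converse and derives the optimal scalings. Section VI treats seeds, Santha–Vazirani keys, and larger alphabets. The lemmas are proved in the appendices.

## II. Notation

Logarithms are natural. We write $\mathbb D$ for relative entropy, $\mathbb H_b$ for binary entropy, and $\mu f$ for the mean of $f$ under $\mu$. The total variation distance is $\mathbb V(\mu,\mu')=\max_{0\le f\le1}(\mu f-\mu'f)$. Inequalities between measures are pointwise. Asymptotic notation refers to $n\to\infty$ unless stated otherwise.

We identify $\mathbf x\in\{0,1\}^n$ with its support, whose elements we call *pulses*. Thus $|\mathbf x|$ is the weight of $\mathbf x$. The marginal of a distribution $\nu$ on a set of positions $\mathcal A$ is $\nu_{\mathcal A}$.

Relative entropy is convex, and it is superadditive over coordinates when the reference measure is a product. We also use the standard bounds

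$$\mathbb D(\mu\Vert\mu_0)\ge\mu(\mathcal E)\log\frac1{\mu_0(\mathcal E)}-\log2\quad\text{for every event }\mathcal E,\tag{1}$$

$$\mathbb D\big((1-\epsilon)\mu+\epsilon\mu'\Vert\mu_0\big)\ge(1-\epsilon)\mathbb D(\mu\Vert\mu_0)+\epsilon\,\mathbb D(\mu'\Vert\mu_0)-\mathbb H_b(\epsilon).\tag{2}$$

**Table I. Frequently used notation**

| Symbol | Meaning |
|---|---|
| $P_0,P_1$ and $Q_0,Q_1$ | Output distributions of the receiver and of the warden |
| $D_P,\ D_Q$ | $\mathbb D(P_1\Vert P_0)$ and $\mathbb D(Q_1\Vert Q_0)$ |
| $\Lambda,\ \chi$ | The ratio $Q_1/Q_0$ and its variance under $Q_0$ |
| $Q_p$ | $(1-p)Q_0+pQ_1$ |
| $P_{\mathbf x},\ Q_{\mathbf x}$ | $\prod_iP_{x_i}$ and $\prod_iQ_{x_i}$ |
| $Q[\nu]$ | $\sum_{\mathbf x}\nu(\mathbf x)Q_{\mathbf x}$ |
| $w,\ \alpha,\ \lambda$ | Nominal codeword weight, $w/n$, and $\log(1/\alpha)$ |

## III. Covert Communication with Imperfect Randomness

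Alice is connected to Bob and to the warden Willie by two DMCs with input alphabet $\{0,1\}$, where $0$ is the innocent symbol. Except in Section VI-C, we always assume

$$P_1\ll P_0,\qquad P_1\ne P_0,\qquad Q_1\ll Q_0,\qquad Q_1\ne Q_0.$$

After deleting unused outputs, $P_0$ and $Q_0$ have full support.

A code assigns a codeword $\mathbf x_v\in\{0,1\}^n$ to each value $v=(m,s)$ of the pair $V=(W,S)$. The message $W$ lies in $\{1,\dots,M\}$, and the key $S$ lies in $\{1,\dots,K\}$. Alice sends $\mathbf x_V$ if her switch is on ($T=1$) and the zero sequence otherwise. From his output and $S$, Bob forms an estimate $\widehat W\in\{0,1,\dots,M\}$, where $0$ means that nothing was sent.

A *source* is a distribution $\pi$ of $V$. It induces the distribution $\widehat Q_\pi=\sum_v\pi(v)Q_{\mathbf x_v}$ of Willie's observation $\mathbf Z$. The performance of a code on a class of sources $\mathcal S$ is measured by

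$$P_{\rm err}=\sup_{\pi\in\mathcal S}\Big[\mathbb P(\widehat W\ne W\mid T=1)+\mathbb P(\widehat W\ne0\mid T=0)\Big],\qquad\Delta=\sup_{\pi\in\mathcal S}\mathbb D(\widehat Q_\pi\Vert Q_0^{\otimes n}).\tag{3}$$

Our main class consists of the sources of *deficiency* at most $t=t_n\ge0$:

$$\mathcal S_t=\Big\{\pi:\ \max_v\pi(v)\le\frac{e^t}{MK}\Big\}.\tag{4}$$

The model of [3] is the case $t=0$. The class $\mathcal S_t$ contains the uniform distribution conditioned on any event of probability at least $e^{-t}$, so it also describes a warden who has learned something about a uniform pair. Imperfect local randomness can be counted as part of $S$, since our converse places no limit on $K$.

A sequence of codes is a *$\delta$-covert scheme* if $P_{\rm err}\to0$ and $\limsup\Delta\le\delta$. We write $\log M^*\sim g_n$ when both of the following hold:

- for every $\xi>0$, some $\delta$-covert scheme has $\log M\ge(1-\xi)g_n$ for all large $n$;
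- every $\delta$-covert scheme has $\log M\le(1+o(1))g_n$.

The notation $\log M^*=\Theta(g_n)$ is the analogous statement up to constant factors. For $t=0$, it is known [3], [4] that $\log M^*\sim D_P\sqrt{2\delta n/\chi}$.

### A. Biased covert processes

Let

$$w\to\infty,\qquad w=O(\sqrt n),\qquad\alpha=w/n,\qquad\lambda=\log(1/\alpha).\tag{5}$$

Let $\Pi$ be the law of $n$ independent Bernoulli$(\alpha)$ bits. Let $\widetilde\Pi$ be $\Pi$ conditioned on the set $\mathcal T$ of sequences whose weight is within $w^{2/3}$ of $w$. Chebyshev's inequality gives

$$\widetilde\Pi\le(1+o(1))\,\Pi.\tag{6}$$

The mean of $\log(Q_\alpha^{\otimes n}/Q_0^{\otimes n})$ under $Q_{\mathbf x}$ is $n\mathbb D(Q_\alpha\Vert Q_0)+(|\mathbf x|-w)O(\alpha)$. Moreover, $\mathbb D(Q_\alpha\Vert Q_0)=(1+o(1))\chi\alpha^2/2$ [3, Lemma 1]. Hence, uniformly over distributions $\nu$ on $\mathcal T$,

$$\mathbb D(Q[\nu]\Vert Q_0^{\otimes n})=\frac{\chi w^2}{2n}+\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})+o(1).\tag{7}$$

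The first term is the cost of the covert process of [3]. The second is the cost of bias. A first bound on it is a strong data processing inequality, whose tensorization is classical [13].

**Lemma 1.** *There are numbers $\eta_\alpha$, with $\eta_\alpha\le(D_Q+o(1))/\lambda$ as $\alpha\to0$, such that for every $n$ and every distribution $\nu$ on $\{0,1\}^n$,*

$$\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})\le\eta_\alpha\,\mathbb D(\nu\Vert\Pi).$$

The next lemma is the central step of the paper. Under a pointwise bound on the bias, a bounded set of positions accounts for almost all of its cost.

**Lemma 2 (Localization).** *For every integer $b\ge1$ and every $\zeta>0$, there exist $k$ and $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, $n\le\alpha^{-b}$, and the distribution $\nu$ satisfies $\nu\le\alpha^{-b}\Pi$, then some set $\mathcal A$ of at most $k$ positions satisfies*

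$$\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})\le\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes|\mathcal A|})+\zeta.\tag{8}$$

The principle that structure on the sparse cube has a local cause is familiar from the work of Friedgut and Bourgain [14] and from global hypercontractivity [15]. The comparison of high-entropy sources with sources that fix a few coordinates appears in presampling [16]. Our proof is a direct entropy argument and does not use these results.

To describe the cost of partially locating one pulse, let $\mathbf a$ be a finite nonnegative vector with $\sum_ia_i\le1$. Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda(Z)$ with $Z\sim Q_0$. With $\varphi(u)=u\log u$, define

$$F(\mathbf a)=\mathbb E\,\varphi\Big(1+\sum_ia_i(\Lambda_i-1)\Big),\qquad\psi(\theta)=\sup\{F(\mathbf a):\max_ia_i\le\theta\}.\tag{9}$$

Thus $F(\mathbf a)$ is Willie's divergence when at most one pulse is sent, in position $i$ with probability $a_i$.

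**Lemma 3.** *For $\theta>0$, the supremum in (9) is attained at $a_i(\theta)=\min\{\theta,[1-(i-1)\theta]^+\}$. The function $\psi$ is continuous, strictly increasing on $[0,1]$, equal to $D_Q$ on $[1,\infty)$, and at most $\chi\theta$.*

In particular, $\psi(1/k)$ is the divergence of one pulse-position symbol with $k$ slots.

### B. Technical digression: sources chosen after the codebook

Draw a codebook $\mathcal C=(\mathbf X_v)$ of $N\ge3$ independent codewords from $\widetilde\Pi$. The usual resolvability argument fixes $\pi$ and shows that $\widehat Q_\pi$ is likely to be close to $Q[\widetilde\Pi]$. That conclusion can fail when $\pi$ depends on $\mathcal C$.

We therefore approximate a set of distributions. Consider any rule that selects a source $\pi_{\mathcal C}\in\mathcal S$ as a function of the codebook. Draw $\mathcal C$, and then draw $V\sim\pi_{\mathcal C}$. Let $\mathcal N(\mathcal S)$ be the set of all laws of $\mathbf X_V$ obtained in this way. This set is not random.

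**Lemma 4.** *Assume (5) and fix $\xi,c>0$. Let $\mathcal S$ be a compact class such that, for some $H\ge(1+\xi)wD_Q+\log\log N$,*

$$\pi\{v:\pi(v)>e^{-H}\}\le e^{-cw}\quad\text{for all }\pi\in\mathcal S.\tag{10}$$

*Then, for large $n$ and with probability at least $1-\exp(-e^{wD_Q})$,*

$$\sup_{\pi\in\mathcal S}\mathbb D(\widehat Q_\pi\Vert Q_\alpha^{\otimes n})\le\sup_{\nu\in\mathcal N(\mathcal S)}\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})+o(1),\tag{11}$$

*where the $o(1)$ term is deterministic.*

The proof uses resolvability to build a small net of output distributions, as Han and Verdú do in their converse for identification [17]. Doubly exponential concentration for a single source appears in [2], [5], [18].

## IV. Resolvability-Based Covert Communication from Weak Sources

We now show that a random code withstands all sources in $\mathcal S_t$ at once.

**Theorem 1.** *Assume (5), fix $\xi\in(0,1)$, and let $MK\ge3$ satisfy*

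$$\log M\le(1-\xi)wD_P,\qquad t+(1+\xi)wD_Q+\log\log MK\le\log MK=o(w\log n).\tag{12}$$

*There exist codes for $\mathcal S_t$ with $P_{\rm err}\to0$ and the following properties.*

*(a) If $\alpha e^t=O(1)$, then*

$$\Delta\le\frac{\chi w^2}{2n}+\psi(\alpha e^t)+o(1).$$

*(b) For every integer $j\ge0$ and every $\zeta>0$, there is $\theta_0>0$, depending only on $j$, $\zeta$, and the channel, such that $\alpha^{j+1}e^t\le\theta_0$ implies*

$$\Delta\le\frac{\chi w^2}{2n}+jD_Q+\zeta+o(1).$$

*Remark.* If $t=O(\log n)$, the conditions on $MK$ in (12) hold for large $n$ when

$$K=\Big\lceil\exp\big[(1+2\xi)wD_Q+2t-\log M\big]^+\Big\rceil.\tag{13}$$

Indeed, $\log MK-\log\log MK\ge\frac{1+\xi}{1+2\xi}\log MK$ eventually, and $\log MK=O(w+\log n)$.

*Proof.* Draw the $MK$ codewords independently from $\widetilde\Pi$.

*a) Channel reliability analysis.* The source may favor the worst codewords, so we control the maximal error.

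**Lemma 5.** *Assume (5), $\log M\le(1-\xi)wD_P$, and $\log MK=o(w\log n)$. With probability $1-o(1)$, the random codebook has a decoder whose error and false alarm probabilities vanish uniformly in the message and the key.*

*b) Channel resolvability analysis.* The class $\mathcal S_t$ satisfies (10) with $H=\log MK-t$. We may therefore fix a codebook that satisfies the conclusions of Lemmas 4 and 5. By (7) and (11), it remains to bound $\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})$ uniformly over $\nu\in\mathcal N(\mathcal S_t)$. Every such $\nu$ satisfies

$$\nu(\mathbf x)=\mathbb E\sum_v\pi_{\mathcal C}(v)\mathbf 1\{\mathbf X_v=\mathbf x\}\le e^t\,\widetilde\Pi(\mathbf x)\le(1+o(1))e^t\,\Pi(\mathbf x).\tag{14}$$

*c) Proof of (a).* Fix $\zeta>0$. For large $n$, Lemma 2 applies with $b=3$ and gives a set $\mathcal A$ of at most $k$ positions. By (14), each position carries a pulse with probability at most $\alpha e^t+o(1)$. Also, $\mathcal A$ contains two or more pulses with probability at most $2k^2\alpha^2e^t=o(1)$.

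Hence $\nu_{\mathcal A}$ is within $o(1)$ of a law with at most one pulse, whose position probabilities are at most $\alpha e^t$. The map $\mu\mapsto\mathbb D(Q[\mu]\Vert Q_0^{\otimes|\mathcal A|})$ is uniformly continuous, because $|\mathcal A|\le k$ and $Q_0$ has full support. The right side of (8) is therefore at most $\psi(\alpha e^t)+\zeta+o(1)$. Since $\zeta$ is arbitrary, (a) follows.

*d) Proof of (b).* Take $\theta_0\le1$, and apply Lemma 2 with $b=j+3$ and with $\zeta/2$ in place of $\zeta$. By (14), the set $\mathcal A$ contains more than $j$ pulses with probability at most $2k^{j+1}\theta_0$. Convexity gives

$$\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes|\mathcal A|})\le D_Q\,\mathbb E_\nu|\mathbf X\cap\mathcal A|\le D_Q\,(j+2k^{j+2}\theta_0).$$

It suffices to choose $\theta_0$ so that $2k^{j+2}\theta_0D_Q\le\zeta/2$. ∎

## V. Converse Result and Optimal Scalings

The costs in Theorem 1 are unavoidable, whatever the code and however long the key.

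**Theorem 2.** *Consider codes for $\mathcal S_t$, along any increasing sequence of blocklengths, with $M\to\infty$, $P_{\rm err}\to0$, and $\Delta=O(1)$. Set $w=(\log M)/D_P$ and $\alpha=w/n$. Then*

$$\Delta\ge\frac{\chi w^2}{2n}+\psi(\alpha e^t)-o(1).\tag{15}$$

*For every integer $j\ge1$ such that $\liminf\alpha^je^t>1$,*

$$\Delta\ge\frac{\chi w^2}{2n}+jD_Q-o(1).\tag{16}$$

*Moreover,*

$$\log MK\ge t+(1-o(1))\,wD_Q.\tag{17}$$

*Proof.* Write $N=MK$. The first two steps adapt standard converse arguments [3]–[5].

*a) Codeword weights.* Consider a source in the class for which $W$ is uniform and independent of $S$. Let $\mathcal D_{m,s}$ be the decoding set of message $m$ under key $s$. Fix $\xi\in(0,1)$ and set $\gamma=(1-\xi/2)\log M$. For $\mathbf x=\mathbf x_{m,s}$,

$$P_{\mathbf x}(\mathcal D_{m,s})\le P_{\mathbf x}\Big(\log\frac{P_{\mathbf x}}{P_0^{\otimes n}}>\gamma\Big)+e^\gamma P_0^{\otimes n}(\mathcal D_{m,s}).$$

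If $|\mathbf x|\le(1-\xi)w$, the first term is $O(1/w)$ by Chebyshev's inequality. For each $s$, the average of the second term over $m$ is at most $M^{-\xi/2}$. Since $P_{\rm err}\to0$, codewords of weight at most $(1-\xi)w$ have total probability $o(1)$.

Letting $\xi$ decrease slowly, we obtain integers $w'=(1-o(1))w$ such that the transmitted codeword has at least $w'$ pulses with probability $1-o(1)$. Call such codewords *heavy*. Taking the uniform source shows that $(1-o(1))N$ codewords, counted by their indices, are heavy.

*b) Separating the two costs.* Let $\nu$ be an input law of mean weight at least $(1-o(1))w$, and let $|\mathcal A|=o(w)$. The average pulse probability outside $\mathcal A$ is then some $\bar p\ge(1-o(1))\alpha$. Superadditivity and convexity give

$$\mathbb D(Q[\nu]\Vert Q_0^{\otimes n})\ge\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes|\mathcal A|})+(n-|\mathcal A|)\,\mathbb D(Q_{\bar p}\Vert Q_0).$$

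With the uniform source and $\mathcal A=\emptyset$, Pinsker's inequality shows that $w=O(\sqrt n)$. Since $\mathbb D(Q_p\Vert Q_0)$ is nondecreasing in $p$, it follows that

$$\mathbb D(Q[\nu]\Vert Q_0^{\otimes n})\ge\frac{\chi w^2}{2n}+\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes|\mathcal A|})-o(1).\tag{18}$$

*c) Fixing $j$ pulses.* By averaging, some set $\mathcal A$ of $j$ positions is contained in at least

$$(1-o(1))\,N\binom{w'}j\Big/\binom nj=(1-o(1))\,\alpha^jN$$

heavy codewords. If $\liminf\alpha^je^t>1$, the uniform distribution on these codewords belongs to $\mathcal S_t$ for large $n$. For this source, $Q[\nu_{\mathcal A}]=Q_1^{\otimes j}$, and (18) gives (16).

*d) Partially locating one pulse.* Suppose that $\liminf\alpha e^t>\theta$ for some $\theta\in(0,1]$. Let $a_1,\dots,a_k$ be the nonzero entries of $\mathbf a(\theta)$, which sum to one. Set $N_0=\lceil\theta e^{-t}N\rceil$. Then $N_0=o(N)$, because $\alpha\to0$ and $N\to\infty$.

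We choose distinct positions $i_1,\dots,i_k$ and disjoint sets $\mathcal V_1,\dots,\mathcal V_k$ of $N_0$ heavy codewords each, so that every codeword in $\mathcal V_l$ has a pulse at $i_l$. This can be done greedily. At each step, $(1-o(1))N$ heavy codewords remain, each with at least $w'-k$ pulses in unused positions. Some unused position therefore lies in at least $(1-o(1))\alpha N\ge\theta e^{-t}N$ of them.

Let $\pi$ spread mass $a_l$ uniformly over $\mathcal V_l$. Then $\max\pi\le\theta/N_0\le e^t/N$, so $\pi\in\mathcal S_t$. Let $\nu$ be the resulting input law and let $\mathcal A=\{i_1,\dots,i_k\}$.

The function $f(\mathbf z)=\sum_la_l\Lambda(z_{i_l})$ has mean one under $Q_0^{\otimes n}$. The variational formula for relative entropy thus gives

$$\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes k})\ge\widehat Q_\pi\log f.$$

The law of $\Lambda(Z)$ under $Q_1$ is the size-biased version of its law under $Q_0$, so it is stochastically larger. Consequently, for a codeword in $\mathcal V_l$, deleting all pulses other than $i_l$ cannot increase the mean of $\log f$. After these deletions, Willie's distribution has density $f$ with respect to $Q_0^{\otimes n}$. Hence

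$$\widehat Q_\pi\log f\ge F(\mathbf a(\theta))=\psi(\theta).$$

By (18), $\Delta\ge\chi w^2/(2n)+\psi(\theta)-o(1)$. To obtain (15), pass to any subsequence along which $\alpha e^t$ converges in $[0,\infty]$ and use Lemma 3. If the limit is zero, (18) with $\mathcal A=\emptyset$ suffices.

*e) Key size.* Suppose that a source in the class gives probability $1-o(1)$ to a set of at most $N_1$ heavy codewords. Select $w'$ pulses in each of them. Let $\mathcal E$ be the event that, for one of these codewords, the sum of $\log\Lambda(z_i)$ over the selected pulses exceeds $(1-\xi)w'D_Q$.

By Chebyshev's inequality, $\widehat Q_\pi(\mathcal E)\to1$. By Markov's inequality, $Q_0^{\otimes n}(\mathcal E)\le N_1e^{-(1-\xi)w'D_Q}$. Since $\Delta=O(1)$ and $\xi>0$ is arbitrary, (1) yields

$$\log N_1\ge(1-o(1))\,wD_Q.\tag{19}$$

The uniform distribution on the $N_1=\lceil e^{-t}N\rceil$ heaviest codewords is such a source, and (17) follows. ∎

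We now combine the two theorems, beginning with the vanishing budget used in [3].

**Corollary 1.** *Let $M\to\infty$. A $0$-covert scheme for $\mathcal S_t$ with $M$ messages exists if and only if $\log M=o\big(\min(\sqrt n,ne^{-t})\big)$.*

*Proof.* Necessity follows from (15), since $\psi(\theta)>0$ for $\theta>0$. For sufficiency, note that $t\le\log n$ eventually. Apply Theorem 1(a) and (13) with $w=2(\log M)/D_P$ and $\xi=1/2$. ∎

**Corollary 2.** *Let $0<\delta<D_Q$ and $ne^{-t}\to\infty$. For the class $\mathcal S_t$,*

$$\log M^*\sim D_P\,w^*,\qquad\text{where } w^* \text{ solves}\qquad\frac{\chi (w^*)^2}{2n}+\psi\Big(\frac{w^*e^t}n\Big)=\delta.\tag{20}$$

*In particular, $\log M^*=\Theta(\min(\sqrt n,ne^{-t}))$, and $\log M^*\sim D_P\sqrt{2\delta n/\chi}$ if and only if $e^t=o(\sqrt n)$.*

*If $t=o(w^*)$, the optimal key size at this throughput is $\log K=([D_Q-D_P]^++o(1))w^*$, and no key is needed when $D_P>D_Q$. If instead $ne^{-t}=O(1)$, every $\delta$-covert scheme has bounded $M$.*

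*Proof.* Both terms in (20) are at most $\delta<D_Q$, and one of them is at least $\delta/2$. By Lemma 3, $w^*=\Theta(\min(\sqrt n,ne^{-t}))$, and $w^*e^t/n$ is bounded by a constant smaller than one. Achievability follows from Theorem 1(a) with $w=w^*$.

Since $\psi$ is continuous and strictly increasing on $[0,1]$, replacing $w^*$ by $(1+\xi)w^*$ raises the left side of the equation in (20) by an amount bounded away from zero. The converse therefore follows from (15). The second term in (20) tends to zero if and only if $e^t=o(\sqrt n)$.

The key size follows from (13) as $\xi\to0$ and from (17). Finally, if $ne^{-t}=O(1)$ and $M\to\infty$ along a subsequence, then (15) gives $\Delta\ge D_Q-o(1)$ along it, a contradiction. ∎

**Corollary 3.** *Let $\delta>0$ be such that $\delta/D_Q$ is not an integer, and set $J=\lceil\delta/D_Q\rceil$.*

*(a) If $t=\beta\log n$, where $2\beta\in(0,J)$ is not an integer, then*

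$$\log M^*\sim D_P\sqrt{\frac{2n\,(\delta-\lfloor2\beta\rfloor D_Q)}\chi}.$$

*(b) If $ne^{-t/J}\to\infty$, then $\log M^*=\Theta(\min(\sqrt n,ne^{-t/J}))$.*

*(c) For sources of min-entropy rate $\rho\in(0,1)$, that is, for $t=(1-\rho)\log MK$ with $K$ chosen freely,*

$$\log M^*\sim\frac J{1-\rho}\,\min\Big(1,\frac{\rho D_P}{D_Q}\Big)\log n.$$

*Proof.* (a) Let $j=\lfloor2\beta\rfloor$. Whenever $w=\Theta(\sqrt n)$, we have $\alpha^je^t\to\infty$ and $\alpha^{j+1}e^t\to0$. Theorem 1(b), with $\zeta$ arbitrarily small, then matches (16), or (15) if $j=0$.

(b) Take $w=c\min(\sqrt n,ne^{-t/J})$, so that $\alpha^Je^t\le c^J$. Since $(J-1)D_Q<\delta$, Theorem 1(b) with $j=J-1$ gives a $\delta$-covert scheme when $c$ is small. Conversely, $JD_Q>\delta$, so (16) forces

$$\limsup\alpha^Je^t\le1\tag{21}$$

whenever $M\to\infty$. Together with $w=O(\sqrt n)$, this gives the upper bound.

(c) For the converse we may assume $M\to\infty$. By (21), $(1-\rho)\log MK\le J\log n$ eventually. By (17), $\rho\log MK\ge(1-o(1))(D_Q/D_P)\log M$. These bounds and $M\le MK$ give the converse.

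For achievability, set

$$g=\frac{(1-\xi)J\log n}{1-\rho},\qquad w=\frac{\rho g}{(1+2\xi)D_Q},\qquad M=\big\lfloor e^{\min(g,(1-\xi)wD_P)}\big\rfloor,\qquad K=\lceil e^g/M\rceil.$$

Then $\log MK=g+O(1)$, condition (12) holds, and $\alpha^Je^t=O(w^Jn^{-\xi J})\to0$. Apply Theorem 1(b) with $j=J-1$, and let $\xi\to0$. ∎

*Remark.* When $\delta>D_Q$, we do not determine the constant in (b) in general. In particular, it remains open at the later steps of the staircase, where several pulses can be partially located at once.

## VI. Extensions and Applications

### A. A short uniform seed

Suppose that Alice also holds a private seed $R$, uniform on $\{1,\dots,L\}$ and independent of $V$, and sends a codeword $\mathbf x_{V,R}$. The law of $V$ is still an arbitrary member of $\mathcal S_t$. A growing seed replaces the staircase by a linear cost.

**Theorem 3.** *Let $\delta>0$, $t=O(\sqrt n)$, $L\to\infty$, $\log L=o(\sqrt n)$, and $t/(L\log n)\to\tau\in[0,\infty]$. If $2\tau D_Q<\delta$, then*

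$$\log M^*\sim D_P\sqrt{\frac{2n\,(\delta-2\tau D_Q)}\chi}.$$

*Otherwise, every $\delta$-covert scheme has $\log M=o(\sqrt n)$.*

*Proof.* *a) Achievability.* Let $w=\sqrt{2n(\delta-2\tau D_Q)/\chi}$. Up to rounding, take $\log ML=(1-\xi)wD_P$ and $\log K=[t+(1+2\xi)wD_Q-\log M]^+$. Draw all $MKL$ codewords independently from $\widetilde\Pi$. By Lemma 5, Bob can decode the pair $(W,R)$. Lemma 4 applies to the class of laws of $(V,R)$, with $H=\log MKL-t$.

For any rule selecting the source, the computation in (14) bounds the law of $(\mathbf X_{V,1},\dots,\mathbf X_{V,L})$ by $e^t\widetilde\Pi^{\otimes L}$. By superadditivity, its marginals $\nu_r$ satisfy $\sum_r\mathbb D(\nu_r\Vert\widetilde\Pi)\le t$. The transmitted word has law $\nu=L^{-1}\sum_r\nu_r$, so $\mathbb D(\nu\Vert\Pi)\le t/L+o(1)$ by convexity and (6).

Since $\lambda=\frac12\log n+O(1)$, Lemma 1 bounds the right side of (11) by $2\tau D_Q+o(1)$. Equation (7) then gives $\limsup\Delta\le\delta$.

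*b) Converse.* Consider a subsequence along which $w=(\log M)/D_P$ is at least a constant times $\sqrt n$. Steps a) and b) of the proof of Theorem 2 apply with $(S,R)$ as the key. They give $w=\Theta(\sqrt n)$ and settle the case $\tau=0$.

Otherwise, fix $\tau'\in(0,\tau)$ and set $j=\lfloor2\tau'L\rfloor$. Then $j=O(\sqrt n/\log n)=o(w)$. By Markov's inequality, there is a set $\mathcal V'$ containing at least half of the values $v$, for each of which a fraction $1-o(1)$ of the seeds give heavy codewords. Some seed $r_0$ gives a heavy codeword for at least half of $\mathcal V'$.

By averaging, there is a set $\mathcal A$ of $j$ positions such that the values $v\in\mathcal V'$ with $\mathcal A\subseteq\mathbf x_{v,r_0}$ form a fraction at least

$$\frac14\Big(\frac{w'-j}n\Big)^j=\exp\big(-(1+o(1))\tau'L\log n\big)\ge e^{-t}$$

of all values. Let $\pi$ be uniform on them. The resulting input law $\nu$ has mean weight at least $(1-o(1))w$, and $Q[\nu_{\mathcal A}]$ contains the component $Q_1^{\otimes j}$ with weight $1/L$. By (2) and (18),

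$$\Delta\ge\frac{\chi w^2}{2n}+\frac{jD_Q}L-\mathbb H_b(1/L)-o(1)=\frac{\chi w^2}{2n}+2\tau'D_Q-o(1).$$

Letting $\tau'\uparrow\tau$ completes the proof. ∎

For example, let $t=\Theta(\sqrt n)$, as for a key of the usual length and of fixed min-entropy rate. The full throughput is then restored exactly when $\log L\ge\frac12\log n-\log\log n+\omega(1)$. This can be shorter than the seed of $\log t-O(1)$ nats that a randomness extractor requires [19]. Since Bob decodes the seed, it may also be a part of the message that is known to be uniform and independent of the rest.

### B. Covert and secret communication with Santha–Vazirani keys

Fix $p\in[\frac12,1)$. A distribution on $\{0,1\}^\ell$ is a *Santha–Vazirani source* if, given any values of the previous bits, each bit equals one with a probability in $[1-p,p]$. Denote this class by $\mathrm{SV}_p$. For $p>\frac12$, no deterministic function extracts a nearly uniform bit from every such source [10].

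We now let the message have an arbitrary distribution. We require only that the $\ell$-bit key have a law in $\mathrm{SV}_p$ given each message. There is no seed.

**Theorem 4.** *Fix $p\in[\frac12,1)$, $\delta>0$, and $\xi\in(0,1)$, and let $w=\sqrt{2\delta n/\chi}$. For the class just described, there is a $\delta$-covert scheme with*

$$M=\big\lfloor e^{(1-\xi)wD_P}\big\rfloor,\qquad\ell=\Big\lceil\frac{(1+\xi)wD_Q}{\mathbb H_b(p)}\Big\rceil,\qquad\sup_\pi\mathbb I(W;\mathbf Z)\to0.$$

*Conversely, every $\delta$-covert scheme for this class with $M\to\infty$ satisfies*

$$\log M\le(1+o(1))wD_P,\qquad\ell\,\mathbb H_b(p)\ge(1-o(1))\frac{D_Q}{D_P}\log M.$$

For $p=\frac12$, these are the sizes in [3, Theorem 5]. For $p>\frac12$, the theorem contrasts with the impossibility of encryption from such keys over a noiseless channel [11]. It holds even when Willie's channel is better than Bob's.

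The proof uses the fact that these sources can be condensed deterministically, which is due to Doron, Moshkovitz, Oh, and Zuckerman [20]; see also [21]. We need the following version for random codebooks.

**Lemma 6.** *There is a constant $C_p$, depending only on $p$, such that $\mathbb D(\nu\Vert\widetilde\Pi)\le C_p$ for every $\ell$ and every $\nu\in\mathcal N(\mathrm{SV}_p)$.*

*Proof of Theorem 4.* Draw the codebook from $\widetilde\Pi$. Lemma 5 gives reliability.

For $S\sim\sigma\in\mathrm{SV}_p$, the variable $-\log\sigma(S)$ is a sum of $\ell$ bounded terms whose conditional means are at least $\mathbb H_b(p)$. By Azuma's inequality, $\mathrm{SV}_p$ satisfies (10) with $H=(1+\xi/2)wD_Q+\log\log2^\ell$ and some $c>0$.

Apply Lemma 4 to the sub-codebook of each message. The total failure probability is at most $M\exp(-e^{wD_Q})\to0$. By Lemmas 1 and 6 and (6), the right side of (11) tends to zero. Thus the distribution of $\mathbf Z$ given $W=m$ has vanishing divergence from $Q_\alpha^{\otimes n}$, uniformly in $m$ and in the source. The largest of these divergences bounds both $\mathbb I(W;\mathbf Z)$ and $\mathbb D(\widehat Q_\pi\Vert Q_\alpha^{\otimes n})$. Covertness follows from (7).

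For the converse, the class contains the uniform source, so (15) with $t=0$ bounds $\log M$. Next, let the key bits be independent Bernoulli$(p)$ variables, independent of a uniform message. By step a) of the proof of Theorem 2, there is a message $m$ for which $\mathbf x_{m,S}$ is heavy with probability $1-o(1)$.

Now fix $W=m$. By Chebyshev's inequality, the key lies with probability $1-o(1)$ in a set of size at most $\exp(\ell\,\mathbb H_b(p)+(\ell+\log M)^{2/3})$. The bound on $\ell$ follows from (19). ∎

### C. Multiple symbols

The threshold for a vanishing budget does not depend on the input being binary.

**Theorem 5.** *Consider a finite input alphabet with $P_a\ll P_0$ and $Q_a\ll Q_0$ for every symbol $a$. Assume that some $P_a$ differs from $P_0$, and that $Q_0$ is not a mixture of $\{Q_a\}_{a\ne0}$. Then Corollary 1 holds.*

*Proof.* For achievability, use only $0$ and one symbol $a$ with $P_a\ne P_0$.

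For the converse, call every nonzero symbol a pulse. Step a) of the proof of Theorem 2 holds with $D_P=\max_a\mathbb D(P_a\Vert P_0)$. Let $u_i$ be the probability of a pulse at position $i$. The convex hull of $\{Q_a\}_{a\ne0}$ is at positive distance from $Q_0$. Superadditivity and Pinsker's inequality therefore give $\mathbb D(\widehat Q_\pi\Vert Q_0^{\otimes n})\ge c\sum_iu_i^2$ for some $c>0$.

The uniform source has $\sum_iu_i^2\ge(1-o(1))w^2/n$, so $w=o(\sqrt n)$. If $\liminf\alpha e^t>\theta$ along a subsequence for some $\theta\in(0,1]$, the source built in step d) has $u_{i_1}\ge\theta$. This contradicts $\Delta\to0$, so $w=o(ne^{-t})$. ∎

## Appendix A. Proof of Lemma 1

Let $d(p)$ be the divergence of Bernoulli$(p)$ from Bernoulli$(\alpha)$, and let $g(p)=\mathbb D(Q_p\Vert Q_\alpha)$. Assume $\alpha\le\frac12$. Since $Q_\alpha\ge(1-\alpha)Q_0$, convexity and the chi-squared bound on relative entropy give

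$$g(p)\le pD_Q+2\alpha,\qquad g(p)\le2\chi(p-\alpha)^2.\tag{22}$$

From the definition of $d$ and the bound $d''(u)\ge1/u$,

$$d(p)\ge p\lambda-\log2,\qquad d(p)\ge p\log\frac p\alpha-p,\qquad d(p)\ge\frac{(p-\alpha)^2}{2\max(p,\alpha)}.\tag{23}$$

Fix $\kappa\in(0,1)$. For $p\le\sqrt\alpha$, these bounds give $g(p)\le4\chi\sqrt\alpha\,d(p)$. For $\sqrt\alpha\le p\le\kappa$ and $\lambda\ge4$, they give $d(p)\ge p\lambda/4$ and $g(p)\le2\chi\kappa p$. Hence, for small $\alpha$,

$$g(p)\le\frac{8\chi\kappa}\lambda\,d(p)\qquad\text{for all }p\le\kappa.\tag{24}$$

For $p\ge\kappa$, the first bounds in (22) and (23) give $g(p)/d(p)\le(D_Q+o(1))/\lambda$. Choosing $\kappa\le D_Q/(8\chi)$, we obtain

$$\eta_\alpha:=\sup_{p\ne\alpha}\frac{g(p)}{d(p)}\le\frac{D_Q+o(1)}\lambda.$$

Let $\mathbf X\sim\nu$, let $\mathbf Z$ be Willie's output, and set

$$p_i=\mathbb P(X_i=1\mid Z^{i-1}),\qquad q_i=\mathbb P(X_i=1\mid X^{i-1})=\mathbb P(X_i=1\mid X^{i-1},Z^{i-1}).$$

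Then $p_i=\mathbb E[q_i\mid Z^{i-1}]$. The chain rule and Jensen's inequality give

$$\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})=\sum_i\mathbb E\,g(p_i),\qquad\sum_i\mathbb E\,d(p_i)\le\sum_i\mathbb E\,d(q_i)=\mathbb D(\nu\Vert\Pi).\tag{25}$$

The lemma follows. ∎

## Appendix B. Proof of Lemma 2

We keep the notation of Appendix A. Set $r=2b$, and fix $\kappa\in(0,1)$ and $\epsilon\in(0,\kappa/r)$, to be chosen at the end. Take $\alpha$ small enough that (24) holds, $\lambda\ge2$, $\eta_\alpha\le2D_Q/\lambda$, and

$$d(p)\ge p\lambda/2,\qquad g(p)\le2D_Q\,p\qquad\text{for all }p\ge\epsilon.\tag{26}$$

The hypothesis gives $\mathbb D(\nu\Vert\Pi)\le b\lambda$.

*a) Reduction to pulses that Willie can predict.* Let $\mathcal A=\{i:\nu(X_i=1)\ge\epsilon\}$. Superadditivity and (26) give $|\mathcal A|\le2b/\epsilon$. Reorder the positions so that $\mathcal A$ comes first, and define $p_i$ and $q_i$ in this order. Set

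$$\mathcal H=\{i\notin\mathcal A:p_i\ge\kappa\},\qquad\Sigma=\mathbb E\sum_{i\in\mathcal H}p_i.$$

In the first sum of (25), the positions in $\mathcal A$ contribute $\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_\alpha^{\otimes|\mathcal A|})$. Replacing $Q_\alpha$ by $Q_0$ in this term costs at most $2\alpha|\mathcal A|$. We bound the positions in $\mathcal H$ by (26), and the remaining positions by (24) and (25). This gives

$$\mathbb D(Q[\nu]\Vert Q_\alpha^{\otimes n})\le\mathbb D(Q[\nu_{\mathcal A}]\Vert Q_0^{\otimes|\mathcal A|})+\frac{4b\alpha}\epsilon+8\chi\kappa b+2D_Q\Sigma.\tag{27}$$

It remains to show that $\Sigma$ is small.

*b) Reduction to pulses that are predictable from the input.* Define

$$\mathcal B=\{i\notin\mathcal A:q_i\ge\kappa/2\},\qquad\mathcal G=\{i\in\mathcal B:X_i=1\}.$$

These two sets are functions of $\mathbf X$, whereas $\mathcal H$ is a function of $\mathbf Z$. The event $\{i\in\mathcal H\}$ is determined by $Z^{i-1}$, and $\{i\in\mathcal B\}$ is determined by $X^{i-1}$. Therefore

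$$\Sigma=\mathbb E\sum_{i\in\mathcal H}q_i\le\frac\kappa2\,\mathbb E|\mathcal H|+\mathbb E\sum_{i\in\mathcal H\cap\mathcal B}q_i\le\frac\Sigma2+\mathbb E|\mathcal G\cap\mathcal H|,$$

so that

$$\Sigma\le2\,\mathbb E|\mathcal G\cap\mathcal H|.\tag{28}$$

*c) The set $\mathcal G$ rarely has more than $r$ elements.* By (25) and (26), $\mathbb E|\mathcal B|\le4b/\kappa$. Extend the functions $q_i$ arbitrarily to histories of zero probability under $\nu$. Under $\Pi$, the conditional mean of $e^{\lambda X_i/2}$ given $X^{i-1}$ is $1-\alpha+\sqrt\alpha\le e^{\sqrt\alpha}$. Successive conditioning gives

$$\mathbb E_\Pi\exp\Big(\frac\lambda2|\mathcal G|-\sqrt\alpha\,|\mathcal B|\Big)\le1.$$

Set $u=\frac\lambda2(|\mathcal G|-r-1)$ and $y=\sqrt\alpha\,|\mathcal B|$. Since $\nu\le e^{b\lambda}\Pi$ and $r=2b$, we get $\mathbb E_\nu e^{u-y}\le\sqrt\alpha$.

If $|\mathcal G|\ge r+1$, then $|\mathcal G|-r\le1+u\le e^{u-y}+y$. Consequently, under $\nu$,

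$$\mathbb E\,[\,|\mathcal G|-r\,]^+\le\sqrt\alpha\,(1+4b/\kappa).\tag{29}$$

*d) Willie cannot locate $\mathcal G$.* Let $U$ consist of the first $r$ elements of $\mathcal G$, or all of them if there are fewer. Then $U$ is a function of $\mathbf X$, and its entropy satisfies $\mathbb H(U)\le r\log(n+1)\le r(b+1)\lambda$. Applying Lemma 1 to each conditional law of $\mathbf X$ given $U$, we obtain

$$\begin{aligned}\mathbb I(U;\mathbf Z)&\le\mathbb E\,\mathbb D\big(Q[\nu(\cdot\mid U)]\Vert Q_\alpha^{\otimes n}\big)\le\eta_\alpha\,\mathbb E\,\mathbb D\big(\nu(\cdot\mid U)\Vert\Pi\big)\\&=\eta_\alpha\big(\mathbb D(\nu\Vert\Pi)+\mathbb H(U)\big)\le2D_Q\,\big(b+r(b+1)\big)=:C.\end{aligned}$$

The constant $C$ does not depend on $\kappa$ or $\epsilon$.

For $i\notin\mathcal A$, we have $\mathbb E\,p_i<\epsilon$, so $\mathbb P(i\in\mathcal H)\le\epsilon/\kappa$. Under the product of the marginals of $U$ and $\mathbf Z$, the event $\{U\cap\mathcal H\ne\emptyset\}$ thus has probability at most $r\epsilon/\kappa$. By (1), its probability under the joint law is at most $(C+\log2)/\log(\kappa/(r\epsilon))$. Together with (28) and (29), this yields

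$$\Sigma\le\frac{2r\,(C+\log2)}{\log(\kappa/(r\epsilon))}+2\sqrt\alpha\,(1+4b/\kappa).$$

Substitute this bound in (27). Choosing first $\kappa$, then $\epsilon$, and finally $\alpha_0$ small enough makes the error terms sum to at most $\zeta$. The lemma holds with $k=\lceil2b/\epsilon\rceil$. ∎

## Appendix C. Proof of Lemma 3

The function $F$ is continuous, symmetric, and unchanged by appending zeros. It is strictly convex, because $\varphi$ is strictly convex and the variables $\Lambda_i-1$ are linearly independent. By Jensen's inequality, setting a coordinate to zero does not increase $F$. By convexity, $F$ is therefore nondecreasing in each coordinate.

In any fixed dimension, the maximum of $F$ over the polytope $\{0\le a_i\le\theta,\ \sum_ia_i\le1\}$ is attained only at extreme points. An extreme point has at most one coordinate in $(0,\theta)$. After sorting, it is dominated coordinatewise by $\mathbf a(\theta)$. Hence $\psi(\theta)=F(\mathbf a(\theta))$, which is continuous for $\theta>0$ and equals $D_Q$ for $\theta\ge1$.

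If $0<\theta'<\theta\le1$, then $\mathbf a(\theta')$ has at least two coordinates in $(0,\theta)$. It is not extreme for $\theta$, so $\psi(\theta')<\psi(\theta)$. Finally, $\varphi(u)\le u^2-u$ gives $0\le F(\mathbf a)\le\chi\sum_ia_i^2\le\chi\theta$, which also proves continuity at zero. ∎

## Appendix D. Proof of Lemma 4

We use the following concentration inequality [22, Theorem 6.10]. If $\Phi$ is a convex function of independent $[0,1]$-valued variables, with Euclidean Lipschitz constant $\beta$, then

$$\mathbb P(\Phi>\mathbb E\Phi+\epsilon)\le e^{-\epsilon^2/(2\beta^2)}.\tag{30}$$

Let $\mathcal K$ be the closed convex hull of $\{Q[\nu]:\nu\in\mathcal N(\mathcal S)\}$.

*a) A net of output distributions.* Set $\gamma=(1+\xi/4)wD_Q$ and $N_1=\lceil e^{(1+\xi/2)wD_Q}\rceil$. Draw $\mathbf X'_1,\dots,\mathbf X'_{N_1}$ independently from any distribution $\mu$ on $\mathcal T$.

As in [3, Lemma 5], split each $Q_{\mathbf x}$ into its restriction to $\{Q_{\mathbf x}\le e^\gamma Q_0^{\otimes n}\}$ and a remainder. At a point $\mathbf z$, the empirical mean of the restrictions has variance at most $e^\gamma Q_0^{\otimes n}(\mathbf z)Q[\mu](\mathbf z)/N_1$. The Cauchy–Schwarz inequality then gives

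$$\mathbb E\,\mathbb V\Big(\frac1{N_1}\sum_lQ_{\mathbf X'_l},\,Q[\mu]\Big)\le\frac12\sqrt{\frac{e^\gamma}{N_1}}+\max_{\mathbf x\in\mathcal T}Q_{\mathbf x}\Big(\sum_{i\in\mathbf x}\log\Lambda(Z_i)>\gamma\Big).$$

By Hoeffding's inequality, the right side is eventually at most $\epsilon:=e^{-c'w}$, for some constant $0<c'\le\min(c,\xi D_Q/8)$.

For a tuple $\mathbf u$ of $N_1$ codeword indices, let $\bar Q_{\mathbf u}=N_1^{-1}\sum_lQ_{\mathbf X_{u_l}}$. We have shown that, for every codebook and every source $\pi$, some tuple $\mathbf u$ satisfies $\mathbb V(\widehat Q_\pi,\bar Q_{\mathbf u})\le\epsilon$.

*b) One test for each point of the net.* Fix $\mathbf u$ and condition on the codewords that it indexes. By the minimax theorem, there is a test $f$ with values in $[0,1]$, depending only on these codewords, such that

$$\min_{\mu\in\mathcal K}\mathbb V(\bar Q_{\mathbf u},\mu)=\bar Q_{\mathbf u}f-\max_{\mu\in\mathcal K}\mu f.\tag{31}$$

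Define

$$\Phi(\mathcal C)=\sup_{\pi\in\mathcal S}\ \sum_{v:\,\pi(v)\le e^{-H}}\pi(v)\,Q_{\mathbf X_v}f.$$

Let $\mathcal C'$ be obtained by redrawing the conditioned codewords. Then $\Phi(\mathcal C)\le\Phi(\mathcal C')+N_1e^{-H}$. The codebook $\mathcal C'$ has the original distribution and is independent of $f$. The definition of $\mathcal N(\mathcal S)$ therefore gives $\mathbb E\,\Phi(\mathcal C')\le\max_{\mu\in\mathcal K}\mu f$.

As a function of the numbers $Q_{\mathbf X_v}f\in[0,1]$, the map $\Phi$ is convex and $e^{-H/2}$-Lipschitz. For large $n$, the assumption on $H$ gives

$$N_1e^{-H}\le\epsilon,\qquad\max\big(N_1\log N,\ e^{wD_Q}\big)\le\epsilon^2e^H/4.$$

By (30), the inequality

$$\Phi(\mathcal C)\le\max_{\mu\in\mathcal K}\mu f+2\epsilon\tag{32}$$

fails with probability at most $\exp(-\epsilon^2e^H/2)$. There are $N^{N_1}$ tuples. Hence (32) holds for all of them with probability at least $1-\exp(-e^{wD_Q})$.

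On this event, take any $\pi\in\mathcal S$, its tuple $\mathbf u$, and the corresponding test $f$. By (10),

$$\bar Q_{\mathbf u}f\le\widehat Q_\pi f+\epsilon\le\Phi(\mathcal C)+2\epsilon.$$

By (31) and (32), $\bar Q_{\mathbf u}$ is within $4\epsilon$ of $\mathcal K$. Thus some $\mu\in\mathcal K$ satisfies $\epsilon':=\mathbb V(\widehat Q_\pi,\mu)\le5\epsilon$.

*c) From total variation to relative entropy.* Assume $\epsilon'>0$, as otherwise there is nothing to prove. There are distributions $\mu_0,\mu_1,\mu_2$ with

$$\widehat Q_\pi=(1-\epsilon')\mu_0+\epsilon'\mu_1,\qquad\mu=(1-\epsilon')\mu_0+\epsilon'\mu_2.$$

For $\mathbf x\in\mathcal T$, we have $Q_{\mathbf x}/Q_\alpha^{\otimes n}\le(\max\Lambda)^{2w}(1-\alpha)^{-n}\le e^{Cw}$ for a constant $C$. Hence $\mu_1\le(e^{Cw}/\epsilon')Q_\alpha^{\otimes n}$. Applying convexity to $\widehat Q_\pi$ and (2) to $\mu$ gives

$$\mathbb D(\widehat Q_\pi\Vert Q_\alpha^{\otimes n})\le\mathbb D(\mu\Vert Q_\alpha^{\otimes n})+\mathbb H_b(\epsilon')+\epsilon'\Big(Cw+\log\frac1{\epsilon'}\Big).$$

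The last two terms vanish uniformly, since $\epsilon'\le5e^{-c'w}$. By convexity and continuity, the first term is at most the supremum on the right side of (11). ∎

## Appendix E. Proof of Lemma 5

Let $B=\sum_yP_1(y)^2/P_0(y)$, and fix $\zeta>0$ with $\zeta\log B\le\xi D_P/4$. By (6), two independent codewords share at least $\zeta w$ pulses with probability at most $2^{2w+1}\alpha^{\zeta w}$. We have $\lambda\ge\frac13\log n$ eventually, and $\log MK=o(w\log n)$. A union bound shows that, with probability $1-o(1)$, every pair of codewords shares fewer than $\zeta w$ pulses. Fix such a codebook.

We use the threshold decoder of [3] with $\gamma=(1-\xi/2)wD_P$. Given $s$, it outputs the unique $m$ with $P_{\mathbf x_{m,s}}(\mathbf y)>e^\gamma P_0^{\otimes n}(\mathbf y)$, and outputs $0$ if there is no unique such $m$. By Chebyshev's inequality, the transmitted codeword fails the test with probability $O(1/w)$.

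If $\mathbf x$ is sent, the mean of $P_{\mathbf x'}/P_0^{\otimes n}$ is $B^{|\mathbf x\cap\mathbf x'|}$. By Markov's inequality, some other codeword passes the test with probability at most

$$Me^{-\gamma}B^{\zeta w}\le e^{-\xi wD_P/4}.$$

The same bound holds when the zero sequence is sent. ∎

## Appendix F. Proof of Lemma 6

Fix a real function $f$ on $\mathcal T$ and let $q=1-p$. By backward induction on the key bits, the variable $\max_{\sigma\in\mathrm{SV}_p}\sum_s\sigma(s)f(\mathbf X_s)$ has the law of $\Phi_\ell$, where

$$\Phi_0=f(\mathbf X),\quad\mathbf X\sim\widetilde\Pi,\qquad\Phi_{k+1}=\max\big(p\Phi_k+q\Phi_k',\ q\Phi_k+p\Phi_k'\big).$$

Here $\Phi_k'$ is an independent copy of $\Phi_k$. In particular, $\nu f\le\mathbb E\,\Phi_\ell$ for all $\nu\in\mathcal N(\mathrm{SV}_p)$, and

$$\mathbb E\,\Phi_{k+1}-\mathbb E\,\Phi_k=(p-\tfrac12)\,\mathbb E|\Phi_k-\Phi_k'|.\tag{33}$$

Choose an integer $r\ge1$ with $\kappa:=p+p^r<1$, and let $e_k=\mathbb E|\Phi_k-\Phi_k'|^r$. Two independent copies of $\Phi_{k+1}$ differ by at most $\max(|pa+qb|,|qa+pb|)$, where $a$ and $b$ are independent copies of the symmetric variable $\Phi_k-\Phi_k'$.

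Let $u=\max(|a|,|b|)$ and $v=\min(|a|,|b|)$, and give zero values independent random signs. Given $u$ and $v$, the signs of $a$ and $b$ agree with probability one half. If they agree, the bound above is $pu+qv$. If they disagree, it is at most $pu$. By convexity and $q\le p$,

$$e_{k+1}\le\tfrac12\,\mathbb E\big[pu^r+qv^r+p^ru^r\big]\le\tfrac\kappa2\,\mathbb E[u^r+v^r]=\kappa\,e_k.$$

Let $\Vert\cdot\Vert_r$ be the norm of $L^r(\widetilde\Pi)$. Since $e_0^{1/r}\le2\Vert f\Vert_r$, summing (33) gives

$$\nu f\le\Big(1+\frac1{1-\kappa^{1/r}}\Big)\Vert f\Vert_r.$$

Now take $f=[\log(\nu/\widetilde\Pi)]^+$. Then $\widetilde\Pi e^f\le2$, so $\Vert f\Vert_r^r\le2\,r!$. Since $\mathbb D(\nu\Vert\widetilde\Pi)\le\nu f$, the lemma follows. ∎
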